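\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{The band width threshold for the Pearcey transition of products of characteristic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forrester and Liu found Pearcey-type limits for averaged products of characteristic polynomials in the Gaussian and Laguerre ensembles with a source. We determine how far these limits survive when the entries have unequal variances. We treat real and complex Gaussian entries with any homogeneous, positive semidefinite, stochastic variance profile. The source is $\pm1$ in the Gaussian case and the identity in the square Laguerre case. On the original scales, the normalised limits persist if and only if the non-trivial eigenvalues of the profile satisfy $\sum\lambda/(1-\lambda)=o(\sqrt N)$. For band matrices with heat kernel profile on $(\mathbb Z/L\mathbb Z)^d$, the critical width is $L^{3/4}$, $(L\log L)^{1/2}$ and $L^{1/2}$ for $d=1$, $d=2$ and $d\ge3$. We compute the limits at these widths. For $d=1$ they are heat traces of quartic matrix oscillators.
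\end{abstract}

\section{Introduction}

\subsection{Matrix-valued Brownian motion with a variance profile}

In Dyson's model all off-diagonal entries diffuse at the same rate. A spatial structure arises when the rate depends on the entry. Let $\Lambda$ be a set of $M$ sites and put $N=2M$. We call $S=(S_{xx'})_{x,x'\in\Lambda}$ an \emph{admissible profile} if it is symmetric, stochastic, positive semidefinite and homogeneous. The last word means that $S$ is invariant under a transitive group of permutations of $\Lambda$. The eigenvalues of $S$ are written $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{M-1}\ge0$.

Throughout, $\beta=1$ refers to real entries and $\beta=2$ to complex entries. For the Gaussian ensemble the indices are $j=(x,\pm)$, and the source $A$ is diagonal with entries $a_{(x,\pm)}=\pm1$. Let $H$ be the centred Gaussian Hermitian $N\times N$ matrix with
\[
\E H_{jk}H_{j'k'}=\Sigma_{jk}\big(\delta_{jk'}\delta_{kj'}+\delta_{\beta1}\delta_{jj'}\delta_{kk'}\big),\qquad \Sigma_{jk}=\tfrac t2S_{x(j)x(k)},
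\]
where $x(j)$ is the site of $j$. For the Laguerre ensemble let $Z$ be an $M\times M$ matrix of independent centred real or circular complex Gaussians, with $\E|Z_{xx'}|^2=tS_{xx'}$. Our objects are
\begin{align}
K^{(G)}_t(s)&=\E\prod_{a=1}^n\det(s_a-A-H),\label{KG}\\
K^{(L)}_t(s)&=\E\prod_{a=1}^n\det\big(s_a-(1+Z)^*(1+Z)\big).\label{KL}
\end{align}
The flat profile $S_{xx'}=1/M$ gives the averages of Forrester and Liu \cite{FL}, with their parameters $b=1$, $r=0$ and, in the Laguerre case, $a=\beta/2$. Band matrices of width $W$ are obtained on $\Lambda=(\mathbb Z/L\mathbb Z)^d$ from the lattice Laplacian $\nabla^2$ by taking
\begin{equation}\label{band}
S=e^{W^2\nabla^2}\quad(d\ge1)\qquad\text{or}\qquad S=(1-W^2\nabla^2)^{-1}\quad(d=1).
\end{equation}

\subsection{Products of characteristic polynomials --- band matrices}

The width needed for mean-field behaviour depends on the part of the spectrum. In the bulk, for $d=1$, the average of two characteristic polynomials changes form at $W\asymp L^{1/2}$. This was shown by M.~Shcherbina and T.~Shcherbina \cite{Sh14,SS17,Sh20}, who also found the same threshold for non-Hermitian band matrices inside the unit disc \cite{SS25,SS26}. For bulk eigenvalue statistics see \cite{YY,GR}. At a soft edge Sodin \cite{So} found the threshold $L^{5/6}$, and Liu and Zou \cite{LZ,LZ2} treated higher dimensions and other profiles.

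A third kind of point is the cusp that forms when a gap closes \cite{BH98}. There eigenvalue universality is known for mean-field profiles \cite{EKS}. We know of no published result that locates the band width threshold at a cusp, or at its hard edge counterpart.

\subsection{Products of characteristic polynomials --- the Pearcey point}

For the flat profile, Theorems 2.1(ii) and 3.1(ii) of \cite{FL} give the limits of \eqref{KG} and \eqref{KL} near $s=0$ and the critical time $t=1$. We prove that, on the same scales and after division by the value at $s=0$, these limits hold for admissible profiles exactly when
\begin{equation}\label{crit}
\mathcal K:=\sum_{k\ge1}\frac{\lambda_k}{1-\lambda_k}=o(\sqrt N).
\end{equation}
Sufficiency is the easy half. The main work is the necessity of \eqref{crit}, which is a lower bound on the band width, and the description of the new limits.

We rely on a duality with a field of small matrices. It takes values in a real space $E$ of Hermitian matrices, with a linear map $y\mapsto\by$ from $\R^n$ to $E$. Put $J_1=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $J=I_n\otimes J_1$.
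\begin{itemize}
\item Gaussian case. For $\beta=2$, $E$ consists of all Hermitian $n\times n$ matrices, and $\by=\diag(y)$. For $\beta=1$, it consists of the Hermitian $2n\times2n$ matrices with $v=Jv^TJ^T$, and $\by=\diag(y)\otimes I_2$.
\item Laguerre case. $E$ consists of the matrices $\left(\begin{smallmatrix}0&q\\q^*&0\end{smallmatrix}\right)$. For $\beta=2$, $q$ is complex $n\times n$, and $\by$ has $q=\diag(y)$. For $\beta=1$, $q$ is complex antisymmetric $2n\times2n$, and $\by$ has $q=\diag(y)\otimes J_1$.
\end{itemize}
Let $\tr$ be the multiple of the trace with $\tr1=n$. Set $\langle u,v\rangle=\tr uv$, $|v|^2=\tr v^2$ and $D=\dim E$. The function $p(v)=\exp\tr\log(1+v^2)$ is a polynomial on $E$, so it extends to the complexification. Let $(Q_x)_{x\in\Lambda}$ be the centred Gaussian $E$-valued field with covariance $\frac t2S\otimes\mathrm{id}_E$. Then, with the respective space $E$,
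\begin{equation}\label{dual}
\left.\begin{array}{l}K^{(G)}_t(s_1,\dots,s_n)\\ K^{(L)}_t(s_1^2,\dots,s_n^2)\end{array}\right\}
=(-1)^{nM}\,\E\prod_{x\in\Lambda}p(Q_x-i\bs).
\end{equation}
For the flat profile this is a case of Desrosiers' duality \cite{De}. It comes from the usual Grassmann calculation, as in \cite{BH01,Sh14,SS25}. What we exploit is that at $s=0$ the integrand is positive, and for $t\le1$ log-concave. Convexity inequalities can then replace steepest descent, for every $n$ and every admissible profile.

Section \ref{sG} treats the Gaussian ensemble and Section \ref{sL} the Laguerre ensemble. Constants are computed in Appendix \ref{aC}, and \eqref{dual} is proved in Appendix \ref{aD}.

\section{Threshold for the Gaussian ensemble}\label{sG}

In this section $K_t=K^{(G)}_t$. Put $V(v)=\frac14\tr v^4$. We need two functions. The first is
\begin{equation}\label{P}
P(\tau;y)=(2\pi)^{-D/2}\int_Ee^{-V(v)-\frac\tau2|v|^2+i\langle v,\by\rangle}\,dv,\qquad \widehat P(\tau;y)=\frac{P(\tau;y)}{P(\tau;0)}.
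\end{equation}
In eigenvalue coordinates $P$ is the function $P^{(\beta/2)}_{n,0}$ of \cite{FL}. The second is the heat trace $\Tr e^{-\cA_\kappa(\tau;y)}$ of the operator
\[
\cA_\kappa(\tau;y)=-\frac1{2\kappa}\Delta_E+V(v)+\frac\tau2|v|^2-i\langle v,\by\rangle\qquad\text{on }L^2(E),
\]
where $\Delta_E$ is the Euclidean Laplacian.

We use the variables
\begin{equation}\label{scale}
t=1-\tau N^{-1/2},\qquad s=t^{1/2}N^{-3/4}y,\qquad R_N(\tau;y)=K_t(s)/K_t(0).
\end{equation}
Here $\tau$ and $y$ agree with those of \cite{FL} up to factors $1+o(1)$. Finally, let
\[
g_N=\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+\sqrt N(1-\lambda_k)},\qquad \Psi_N=(-1)^{nM}\det\big(1-S+N^{-1/2}S\big)^{-D/2}.
\]
Limits asserted below are uniform for $y$ in compact subsets of $\R^n$.

\begin{theorem}\label{T1}
Fix $\beta\in\{1,2\}$, $n\ge1$ and $\tau\in\R$, and take any sequence of admissible profiles with $N\to\infty$.
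\begin{enumerate}[(i)]
\item If $g_N\to0$, then $K_t(s)/\Psi_N\to P(\tau;y)$.
\item Let $g_N\to g\in(0,\infty)$. Suppose that along a subsequence $R_N(\tau;y)\to\widehat P(\tau';cy)$ for all $y$, with some $\tau'\in\R$ and $c>0$. Then $n=1$, $c=1$ and $\tau'=\tau+3g$.
\item If $g_N\to\infty$, then $R_N(\tau;y)\to1$.
\end{enumerate}
Hence $R_N(\tau;\cdot)\to\widehat P(\tau;\cdot)$ if and only if \eqref{crit} holds. For $n\ge2$, \eqref{crit} is necessary for convergence to any function $\widehat P(\tau';c\,\cdot)$ with $c>0$.
\end{theorem}

\begin{theorem}\label{T2}
Fix $\beta,n,\tau$ as above, let $S$ be one of the profiles \eqref{band}, and let $L\to\infty$. Put
\[
W_c=L^{3/4}\ \ (d=1),\qquad W_c=(L\log L)^{1/2}\ \ (d=2),\qquad W_c=L^{1/2}\ \ (d\ge3).
\]
Then $g_N\to0$ if and only if $W/W_c\to\infty$, and $g_N\to\infty$ if and only if $W/W_c\to0$. Suppose that $W/W_c\to\rho\in(0,\infty)$.
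\begin{enumerate}[(i)]
\item If $d=1$, then with $\kappa=\sqrt2\rho^2$,
\[
\frac{K_t(s)}{\Psi_N}\to\Big(2\sinh\frac1{2\sqrt\kappa}\Big)^D\,\Tr e^{-\cA_\kappa(\tau;y)}.
\]
As a function of $y$, this is not a multiple of any $P(\tau';cy)$ with $c>0$.
\item If $d\ge2$, put $g=2^{-1/2}c_d(4\pi\rho^2)^{-d/2}$, where $c_2=1$ and $c_d=\zeta(d/2)$ for $d\ge3$. Then $R_N(\tau;y)\to F(y)/F(0)$, where
\[
F(y)=\int_\R e^{-\beta\xi^2/(4g)}\,P\Big(\tau+\big(3+\tfrac{4n-6}\beta\big)g;\ y_1+\xi,\dots,y_n+\xi\Big)\,d\xi .
\]
\end{enumerate}
\end{theorem}

Below the threshold in one dimension the correct scales are $t-1\asymp W^{-2/3}$ and $s\asymp L^{-1/2}W^{-1/3}$. Both are larger than those in \eqref{scale}.

\begin{theorem}\label{T3}
Fix $\beta\in\{1,2\}$ and $n\ge1$. Let $d=1$, $S=(1-W^2\nabla^2)^{-1}$, $W\to\infty$ and $W=o(L^{3/4})$. With $\ell=(2W^4)^{1/3}$ set
\[
t=1-\tau(2\ell)^{-1/2},\qquad s=t^{1/2}(2\ell)^{-3/4}(\ell/L)^{1/2}y .
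\]
Then $K_t(s)/K_t(0)\to e^{-\chi(y)}$, locally uniformly in $(\tau,y)$. Here $\chi$ is the positive definite quadratic form
\[
\chi(y)=\Big(\langle v,\by\rangle\Omega,\ \big(\cA_1(\tau;0)-E_0\big)^{-1}\langle v,\by\rangle\Omega\Big)_{L^2(E)},
\]
and $\Omega$ is the normalised ground state of $\cA_1(\tau;0)$, with eigenvalue $E_0$.
\end{theorem}

In particular, in this wider time window no rescaling of $s$ produces a locally uniform Pearcey limit.

Quartic oscillators are familiar from the critical region of one-dimensional models with long range forces \cite{KH,SSF}. Transfer operators were applied to characteristic polynomials of band matrices in \cite{SS17}. Our proof of Theorem \ref{T1}(iii) combines Mermin's variance bound \cite{Me}, the Brascamp--Lieb inequality \cite{BL}, and Maurey's way of obtaining concentration from the Pr\'ekopa--Leindler inequality \cite{Ma}.

Apart from \eqref{dual} and the value of $\Delta_EV$, the proofs use two facts about $E$.
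\begin{itemize}
\item[(E1)] The eigenvalues of $\by^2$ are $y_1^2,\dots,y_n^2$, each repeated equally often.
\item[(E2)] A group of unitary conjugations preserves $E$, brings every element to the form $\by$, and realises all permutations of $y$.
\end{itemize}
Together they show that the operator norm of $v\in E$ is at most $|v|$.

\begin{proof}[Proof of Theorem \ref{T1}]
Write $\Av$ for the average over $x\in\Lambda$. Let $\phi_0=1,\phi_1,\dots$ be real eigenvectors of $S$, orthonormal for $\Av$. Put
\[
\delta=tN^{-1/2},\qquad Q_x=\delta^{1/2}u_x,\qquad u_x=\sum_k\hat u_k\phi_k(x),\qquad\bar u=\hat u_0=\Av u .
\]
The $\hat u_k$ are independent, with covariance $\lambda_kN^{-1/2}\,\mathrm{id}_E$. Modes with $\lambda_k=0$ vanish and are omitted. Since $S1=1$, the Gaussian shift formula removes $-i\bs$ from \eqref{dual} at the cost of the factor $\exp(|y|^2/(2\sqrt N)-i\langle\bar u,\by\rangle)$. Also
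\[
\prod_xp(Q_x)=\exp\Av\Big[\frac{\sqrt N-\tau}2|u|^2-V_N(u)\Big],\qquad V_N(v)=\frac N2\tr\big[\delta v^2-\log(1+\delta v^2)\big].
\]
Let $\epsilon_k=\sqrt N(\lambda_k^{-1}-1)$ and $\sigma_k^2=(1+\epsilon_k)^{-1}$. Let $\gamma$ be the Gaussian law under which the $\hat u_k$ are independent with covariance $\sigma_k^2\,\mathrm{id}_E$. Changing to this law produces the constant $\Psi_N$. Using the symmetry $u\mapsto-u$, we get
\begin{equation}\label{rep}
\frac{K_t(s)}{\Psi_N}=e^{|y|^2/(2\sqrt N)}\,\E_\gamma\exp\Big(i\langle\bar u,\by\rangle-\Av\Big[V_N(u)+\frac{\tau-1}2|u|^2\Big]\Big).
\end{equation}
So, up to a factor tending to $1$, $R_N$ is the characteristic function of $\bar u$ under the probability measure
\[
\mu_\tau\propto e^{-\cH_\tau},\qquad\cH_\tau(u)=\frac12\sum_k\epsilon_k|\hat u_k|^2+\Av\Big[V_N(u)+\frac\tau2|u|^2\Big].
\]
The law of $\bar u$ is invariant under the group in (E2). Its characteristic function is therefore determined by the values at the points $\by$.

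Homogeneity gives $\sum_kf(\lambda_k)\phi_k(x)^2=\sum_kf(\lambda_k)$ for every function $f$ and every site $x$. Thus under $\gamma$ each $u_x-\bar u$ has covariance $g_N\,\mathrm{id}_E$, because $g_N=\sum_{k\ge1}\sigma_k^2$. Moreover $g_N\to0$ is equivalent to $\sum_{k\ge1}\epsilon_k^{-1}\to0$, which is \eqref{crit}. The last two sentences of the theorem thus follow from (i)--(iii) by passing to subsequences.

We record three bounds on $V_N$. Taylor's formula and the inequality $z-\log(1+z)\ge z^2/(2+2z)$ give, for each fixed $B$ and large $N$,
\begin{equation}\label{VN}
|V_N(v)-V(v)|\le CN^{-1/2}(|v|^4+|v|^6),\qquad V_N(v)\ge B|v|^2-C_B .
\end{equation}
Next, $V_N=\tr f$ with $f'(a)=t^2a^3/(1+\delta a^2)$. The divided difference
\[
\frac{f'(a)-f'(b)}{a-b}=t^2\,\frac{a^2+ab+b^2+\delta a^2b^2}{(1+\delta a^2)(1+\delta b^2)}
\]
lies between $\frac12$ and $\frac32$ times $h(a)+h(b)$, where $h(a)=t^2a^2/(1+\delta a^2)$. In an eigenbasis of $v$, the Hessian of a trace function weights $|w_{ij}|^2$ by these divided differences. Hence
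\begin{equation}\label{hess}
\tr\big(h(v)w^2\big)\le\partial_w^2V_N(v)\le3\tr\big(h(v)w^2\big).
\end{equation}
The same holds for $V$, with $h(a)=a^2$.

Put $U=V+\frac{\tau-1}2|\cdot|^2$. If $g_N$ is bounded, all moments of $u_x$ under $\gamma$ are bounded. By \eqref{VN} the exponential in \eqref{rep} is bounded, and
\begin{equation}\label{rep2}
K_t(s)/\Psi_N=\E_\gamma\,e^{i\langle\bar u,\by\rangle-\Av U(u)}+o(1).
\end{equation}

\medskip\noindent\textbf{Mean-field case}: $g_N\to0$. Here $\Av U(u)-U(\bar u)\to0$ in $L^1(\gamma)$, and $U$ is bounded below. Since $\bar u$ is a standard Gaussian in $E$, \eqref{rep2} tends to $P(\tau;y)$.

\medskip\noindent\textbf{Crossover case}: $g_N\to g\in(0,\infty)$. Pass to a subsequence on which $\sigma_k^2\to\alpha_k$ for each $k\ge1$, with $\sigma_k=0$ for omitted modes. Let $g_*=g-\sum\alpha_k\ge0$. Choose $\eta_N\to0$ so slowly that
\[
\sum_{k\ge1,\ \sigma_k^2>\eta_N}\sigma_k^2\to g-g_* .
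\]
Write $u=\bar u+\psi+\psi'$, where $\psi$ contains the modes in this sum. No eigenspace is split between $\psi$ and $\psi'$, so their pointwise variances do not depend on $x$. These variances tend to $g-g_*$ and $g_*$.

We first average out $\psi'$. Its covariance $C_{xx'}\,\mathrm{id}_E$ satisfies $\Av_x\Av_{x'}C_{xx'}^2\le\eta_Ng_N\to0$. Condition on $w=\bar u+\psi$. Wick's formula bounds the covariance of $U(u_x)$ and $U(u_{x'})$ by a constant times $|C_{xx'}|(1+|w_x|)^3(1+|w_{x'}|)^3$. Therefore $\Av U(u)-\Av U_*(w)\to0$ in $L^2(\gamma)$, where
\[
U_*=e^{g_*\Delta_E/2}U=V+b+\mathrm{const},\qquad b=\tfrac{\tau-1}2|\cdot|^2+\tfrac{g_*}2\Delta_EV .
\]
Here $b$ is a quadratic form, so $U_*$ is bounded below. Terms linear in $\psi$ have average zero. Thus \eqref{rep2} becomes
\begin{equation}\label{rep3}
\frac{K_t(s)}{\Psi_N}=C_*\int_Ee^{i\langle v,\by\rangle-V(v)-\frac\tau2|v|^2-\frac{g_*}2\Delta_EV(v)}\,\Theta_N(v)\,dv+o(1),
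\end{equation}
with a constant $C_*>0$ and
\[
\Theta_N(v)=\E\,e^{-\Av[\Gamma(v,\psi)+b(\psi)]},\qquad\Gamma(v,\psi)=V(v+\psi)-V(v)-\partial_\psi V(v).
\]
By Taylor's formula and \eqref{hess}, $\Gamma$ is comparable to $\int_0^1(1-\xi)\|v\psi+\xi\psi^2\|^2d\xi$, where $\|X\|^2=\tr X^*X$. The functions $1$ and $\xi$ are linearly independent, so
\begin{equation}\label{breg}
\Gamma(v,\psi)\asymp\tr v^2\psi^2+\tr\psi^4 .
\end{equation}
In particular $\Gamma+b$ is bounded below. The $\Theta_N$ are then uniformly bounded and locally equicontinuous, and we may assume that $\Theta_N\to\Theta$ locally uniformly. We claim that
\begin{equation}\label{theta}
\log\Theta(v)=o(|v|^2)\ \text{ as }|v|\to\infty,\qquad\text{and $\Theta$ is not constant if }g_*<g .
\end{equation}

For the first claim only a lower bound is needed. Given $\varepsilon>0$, choose $k_0$ with $\sum_{k>k_0}\alpha_k<\varepsilon$. The first $k_0$ modes contribute at most $\varepsilon$ to $\Av|\psi|^2$ with probability bounded away from zero. Independently, for large $N$, the others contribute at most $2D\varepsilon$ with probability at least $\frac12$. By Markov's inequality we may also require $\Av|\psi|^4\le C_\varepsilon$ and keep the probability bounded away from zero. Restricting to this event and using \eqref{breg} gives $\Theta(v)\ge c_\varepsilon e^{-C\varepsilon|v|^2}$, with $C$ independent of $\varepsilon$.

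For the second claim take $e\in E$ with $e^2=1$. By \eqref{breg}, there is $c_1>0$ such that for large $r$
\[
\Theta(re)\le\limsup_N\E\,e^{-\frac12c_1r^2\Av|\psi|^2}\le\big(1+c_1r^2(g-g_*)\big)^{-D/2}.
\]
The last step uses $\prod(1+z_k)\ge1+\sum z_k$. So $\Theta$ is positive but tends to zero along a ray when $g_*<g$. This proves \eqref{theta}.

Now suppose that $R_N(\tau;y)\to\widehat P(\tau';cy)$. Uniqueness of Fourier transforms in \eqref{rep3} gives
\[
\log\Theta(v)=(1-c^{-4})V(v)+\tfrac12(\tau-c^{-2}\tau')|v|^2+\tfrac{g_*}2\Delta_EV(v)+\mathrm{const}.
\]
By \eqref{theta} this polynomial is constant, and so
\begin{equation}\label{rigid}
c=1,\qquad g_*=g,\qquad g\,\Delta_EV(v)=(\tau'-\tau)|v|^2 .
\end{equation}
By \eqref{lapG}, $\Delta_EV$ is a multiple of $|v|^2$ only when $n=1$, and then it equals $3|v|^2$. This proves (ii).

\medskip\noindent\textbf{Narrow case}: $g_N\to\infty$. We must show that $\bar u\to0$ in $\mu_\tau$-probability. Keep $t$ and $V_N$ fixed, and let $\cH$ be $\cH_\tau$ with the coefficient $\frac\tau2$ of $\Av|u|^2$ replaced by $\frac12$. By \eqref{hess}, $\mu\propto e^{-\cH}$ is log-concave. Until the end of the proof $\E$ refers to $\mu$. The law of $u_x$ does not depend on $x$. Put $m=\E|u_x|^2$.

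\emph{Step 1: $m\to\infty$.} Fix a site $x$ and a unit vector $e\in E$. Let $w$ be the field with $\hat w_k=\sigma_k^2\phi_k(x)e$. Integration by parts and \eqref{hess} give
\begin{gather*}
\E\big[\langle u_x,e\rangle\,\partial_w\cH\big]=\langle w_x,e\rangle=1+g_N,\\
\E(\partial_w\cH)^2=\E\,\partial_w^2\cH\le\sum_k(1+\epsilon_k+3t^2m)|\hat w_k|^2\le(1+3t^2m)(1+g_N).
\end{gather*}
By the Cauchy--Schwarz inequality, $m(1+3t^2m)\ge1+g_N$.

\emph{Step 2: the least singular value of $u_x$ tends to infinity in probability.} We use these facts about log-concave probability measures \cite{Bo}. The class is closed under linear images and weak limits. The $L^4$ norm of $|\cdot|$ is at most an absolute constant times its $L^2$ norm. Each such measure has a density on the affine hull of its support.

It follows that any subsequential limit of $u_x/\sqrt m$ has second moment $1$. Being even, it has a density on a linear subspace $E'\ne0$. This subspace is invariant under the group in (E2), so it contains some $\by\ne0$ and all its permutations. Some linear combination of these has no zero coordinate, and is invertible by (E1). The determinant is therefore a non-zero polynomial on $E'$, and the limit is almost surely invertible. Step 1 now gives the claim.

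\emph{Step 3: $\bar u\to0$ under $\mu$.} The Brascamp--Lieb inequality \cite{BL} states that $\operatorname{Var}F\le\E\sup_w(2\partial_wF-\partial_w^2\cH)$ for strictly convex $\cH$. Let $h_x$ be the least eigenvalue of $h(u_x)$. By \eqref{hess}, $\partial_w^2\cH\ge\Av(1+h_x)|w_x|^2$. Hence, for every unit vector $e$,
\[
\E\langle\bar u,e\rangle^2\le\E\,(1+h_x)^{-1}.
\]
This tends to zero by Step 2, since $\delta\to0$.

\emph{Step 4: from $\mu$ to $\mu_\tau$.} Let $\Xi(u)=\Av|u|^2$, so that $\E\Xi=m$. We show that
\begin{equation}\label{conc}
\limsup_N\E\,e^{\theta|\Xi-m|}<\infty\qquad\text{for every }\theta>0 .
\end{equation}
First, the mean of the radial derivative $u\cdot\nabla\cH$ equals the dimension of the field space, which is at most $DM$. Since $af'(a)\ge N(\delta a^2-1)$, this gives
\begin{equation}\label{vir}
\delta m\le n+D/2 .
\end{equation}

Fix $\theta\in\R$ and put $B=4\theta^2/t^2$. For $z,w\in E$, write $zw$ as the product of $t^{-1}(1+\delta z^2)^{1/2}$ and $tz(1+\delta z^2)^{-1/2}w$. The Cauchy--Schwarz inequality gives
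\[
4\theta\langle z,w\rangle\le\tr\big(h(z)w^2\big)+B(n+\delta|z|^2).
\]
Given fields $u,u'$, apply this at each site with $w=\frac12(u-u')$ and $z=\frac12(u+u')+\xi w$. Integrate against $(1-|\xi|)\,d\xi$ on $[-1,1]$ and average over sites. By \eqref{hess},
\[
\theta\big(\Xi(u)-\Xi(u')\big)\le\cH(u)+\cH(u')-2\cH\big(\tfrac{u+u'}2\big)+Bn+\eta\big(\Xi(u)+\Xi(u')\big),
\]
where $\eta=B\delta/2\to0$. The Pr\'ekopa--Leindler inequality says that, for non-negative functions, $F_1(u)F_2(u')\le F_3(\frac{u+u'}2)^2$ implies $\int F_1\int F_2\le(\int F_3)^2$. It yields
\[
\E\,e^{(\theta-\eta)\Xi}\ \E\,e^{-(\theta+\eta)\Xi}\le e^{Bn}.
\]
Apply Jensen's inequality to the second factor. Then $\E\,e^{(\theta-\eta)(\Xi-m)}\le e^{B(n+\delta m)}$, which is bounded by \eqref{vir}. As $\theta$ was any real number, \eqref{conc} follows.

Finally, $d\mu_\tau/d\mu=e^{\theta(\Xi-m)}/\E\,e^{\theta(\Xi-m)}$ with $\theta=(1-\tau)/2$, and the denominator is at least $1$. By \eqref{conc} this density is bounded in $L^2(\mu)$. Step 3 therefore carries over to $\mu_\tau$, which proves (iii).
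\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
When $W/W_c\to\rho$, Appendix \ref{aC} shows that $g_N$ has a finite positive limit. This limit tends to $0$ as $\rho\to\infty$ and to $\infty$ as $\rho\to0$. Since $g_N$ decreases with $W$, the first assertion follows.

\medskip\noindent\textbf{One dimension.} Label the modes by integers $k\in(-L/2,L/2]$. Take $\phi_k(x)=\varphi(kx/L)$, where $\varphi(\xi)=\cos2\pi\xi+\sin2\pi\xi$. By Appendix \ref{aC}, $\sigma_k^2\to(1+4\pi^2\kappa k^2)^{-1}$ and $\sigma_k^2\le C(1+k^2)^{-1}$. Realise $\gamma$ by $\hat u_k=\sigma_kG_k$, with independent standard Gaussians $G_k\in E$, and put
\[
u(\xi)=\sum_{k\in\mathbb Z}(1+4\pi^2\kappa k^2)^{-1/2}G_k\,\varphi(k\xi),\qquad0\le\xi\le1 .
\]
By dominated convergence, $u_{\lfloor L\xi\rfloor}\to u(\xi)$ in $L^2$, uniformly in $\xi$. The variables are jointly Gaussian, so the same holds in $L^4$. Thus \eqref{rep2} tends to
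\[
\E\exp\int_0^1\big[i\langle u(\xi),\by\rangle-U(u(\xi))\big]\,d\xi .
\]
The process $u(\xi)$ is the periodic oscillator process of $\cA^0=-\frac1{2\kappa}\Delta_E+\frac12|v|^2$. By the Feynman--Kac formula \cite{Si}, the expectation equals $\Tr e^{-\cA_\kappa(\tau;y)}/\Tr e^{-\cA^0}$. The denominator is $(2\sinh\frac1{2\sqrt\kappa})^{-D}$. Here $g_*=0<g$, so \eqref{rigid} excludes every rescaled Pearcey function.

\medskip\noindent\textbf{Higher dimensions.} Now $\min_{k\ge1}\epsilon_k\to\infty$, so all $\alpha_k$ vanish. Hence $g_*=g$ and $\Theta=1$ in \eqref{rep3}. Insert \eqref{lapG}, and write $e^{-g(\tr v)^2/\beta}$ as a constant times $\int e^{-\beta\xi^2/(4g)+i\xi\tr v}d\xi$. This gives $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We allow $\tau$ and $y$ to run through convergent sequences, which gives the uniformity. Put $z=(\ell/L)^{1/2}y\to0$. Remove the shift in \eqref{dual} as before, and substitute $Q=t^{1/2}(2\ell)^{-1/4}u$. The gradient term of the Gaussian density becomes $\frac\ell2\sum_x|u_{x+1}-u_x|^2$. Therefore
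\[
\frac{K_t(s)}{K_t(0)}=e^{L|s|^2/t}\,\frac{\Tr T(z)^L}{\Tr T(0)^L},\qquad T(z)=e^{-U_z/(2\ell)}e^{\Delta_E/(2\ell)}e^{-U_z/(2\ell)},
\]
where $U_z(v)=V_{2\ell}(v)+\frac\tau2|v|^2-i\langle v,\mathbf z\rangle$. The prefactor tends to $1$.

Let $j$ be an integer with $1\le j/\ell\le3$, and let $z$ be complex with $|z|\le1$. The kernel of $T(z)^j$ at $(v,v')$ is the heat kernel at time $j/\ell$ multiplied by $\E e^{-I}$. Here $I$ is the trapezoidal sum of $U_z$, with step $1/\ell$, along a Brownian bridge from $v$ to $v'$. By \eqref{VN}, $\operatorname{Re}U_z(v)\ge|v|^2-C$. The trapezoidal mean of the bridge is Gaussian, with mean $(v+v')/2$ and bounded variance. By convexity of $|\cdot|^2$, we get $\E|e^{-I}|\le Ce^{-c_1|v+v'|^2}$. So the kernel is bounded by $Ce^{-c_2(|v|^2+|v'|^2)}$. Riemann sums converge along continuous paths, and dominated convergence gives
\begin{equation}\label{HS}
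\big\|T(z)^j-e^{-(j/\ell)\cA_1(\tau;z)}\big\|_{\rm HS}\to0,\qquad\text{uniformly in such }j\text{ and }z .
\end{equation}

The operator $\cA_1(\tau;0)$ has discrete spectrum and a simple, even ground state. Analytic perturbation theory \cite{Ka} gives the eigenvalue $E(z)=E_0+\chi(z)+O(|z|^4)$ of $\cA_1(\tau;z)$. The function $\langle v,\by\rangle\Omega$ is odd, hence orthogonal to $\Omega$, so $\chi$ is well defined and positive definite.

Take $j=\lceil\ell\rceil$. By \eqref{HS}, on a fixed complex ball around $z=0$ the operator $T(z)^j$ has a simple dominant eigenvalue $\nu(z)$. It is analytic, even, and converges uniformly to $e^{-E(z)}$. Its Riesz projection $\Pi(z)$ also converges. Integrating the resolvent around the rest of the spectrum gives $\|\nu(z)^{-k}T(z)^{jk}-\Pi(z)\|\le Cr^k$, with a fixed $r<1$.

Write $L=jk+j+j'$ with $j\le j'<2j$, so that $k\sim L/\ell\to\infty$. The Hilbert--Schmidt norms of $T^j$ and $T^{j'}$ are bounded. Hence, for $z\to0$,
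\[
\Tr T(z)^L=\nu(z)^k\big[\Tr(T^j\Pi T^{j'})+O(r^k)\big]=\nu(z)^k\big[e^{-E_0(j+j')/\ell}+o(1)\big].
\]
Evenness and Cauchy's estimates give $\log(\nu(z)/\nu(0))=-\chi(z)+o(|z|^2)$. Since $k\chi(z)\to\chi(y)$, the theorem follows.
\end{proof}

Two limitations should be noted. The theorems concern averaged products and make no claim about eigenvalue point processes. For general profiles they exclude changes of $t$ of order $N^{-1/2}$ and changes of scale by a constant factor. Larger changes are treated only in the setting of Theorem \ref{T3}.

\section{Threshold for the Laguerre ensemble}\label{sL}

Now let $E$ be the Laguerre space and put $K_t(s)=K^{(L)}_t(s_1^2,\dots,s_n^2)$. Define $P$, $\cA_\kappa$, $\chi$, $\Psi_N$ and $R_N$ by the formulas of Section \ref{sG}. The number $N=2M$ is the size of the chiral matrix built from $1+Z$.

\begin{theorem}[Hard edge threshold]\label{T4}
Fix $\beta\in\{1,2\}$, $n\ge1$ and $\tau\in\R$, and put $\nu_n=4+8(n-1)/\beta$.
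\begin{enumerate}[(i)]
\item For admissible profiles, parts (i) and (iii) of Theorem \ref{T1} hold. Part (ii) holds with the conclusion $c=1$ and $\tau'=\tau+\nu_ng$. Hence $R_N(\tau;\cdot)\to\widehat P(\tau;\cdot)$ if and only if \eqref{crit} holds. Condition \eqref{crit} is also necessary for convergence to functions $\widehat P(\tau';c\,\cdot)$, $c>0$, with the same $\tau'$ for two different values of $n$.
\item Theorem \ref{T2} holds, with $F(y)=P(\tau+\nu_ng;y)$ in its part (ii).
\item Theorem \ref{T3} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Property (E1) is immediate. For $\beta=2$, (E2) is the singular value decomposition of $q$. For $\beta=1$ it is the normal form of a complex antisymmetric matrix under $q\mapsto OqO^T$, with $O$ unitary. So the proofs of Section \ref{sG} apply. The one change is that $\Delta_EV(v)=\nu_n|v|^2$, by \eqref{lapL}. Substituting this in \eqref{rigid} and \eqref{rep3} gives the stated forms of $\tau'$ and $F$. Since $g>0$, different values of $n$ give different $\tau'$.
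\end{proof}

For the flat profile $\Psi_N=(-1)^{nM}N^{D/4}$. Comparison with \cite[Theorem 3.1(ii)]{FL} identifies $P$ with the hard edge function of that paper:
\[
P(\tau;y)=2^{-D/4}B^{(1,\beta/2)}_{n,0}\big(\tau/\sqrt2;\ 2^{-3/2}y_1^2,\dots,2^{-3/2}y_n^2\big).
\]

\begin{remark}
We have $|K_t(0)|=\E|\det(1+Z)|^{2n}$, and at $t=1$ the point $-1$ is on the edge of the circular law. So the theorem also gives the even moments of the characteristic polynomial of a one-dimensional non-Hermitian band matrix at this edge point, in the crossover $W\asymp L^{3/4}$. The interior of the disc was treated in \cite{SS25,SS26}, for $\beta=n=2$. For $d\ge2$ the crossover above is a shift of the critical time that depends on $n$. We do not determine how much further $W$ can be lowered if $t$ is tuned separately for each $n$.
\end{remark}

\section{Appendices}

\subsection{Constants}\label{aC}

We have $D=n+2n(n-1)/\beta$ in the Gaussian case, and twice this in the Laguerre case. If $G$ is a standard Gaussian in $E$, then
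\[
\Delta_EV(v)=\E\big[2\tr v^2G^2+\tr vGvG\big],\qquad\E G^2=(D/n)\,1 .
\]
In the Gaussian case $\E\,GvG=\frac2\beta(\tr v)1+(1-\frac2\beta)v$, so
\begin{equation}\label{lapG}
\Delta_EV(v)=\Big(3+\frac{4n-6}\beta\Big)|v|^2+\frac2\beta(\tr v)^2 .
\end{equation}
In the Laguerre case $\E\tr vGvG=0$, because the law of the block $q$ is invariant under multiplication by a phase. So
\begin{equation}\label{lapL}
\Delta_EV(v)=(2D/n)|v|^2=\nu_n|v|^2 .
\end{equation}

The eigenvalues of $-\nabla^2$ are $\omega_k=4\sum_i\sin^2(\pi k_i/L)$, for integer vectors $k\in(-L/2,L/2]^d$. They satisfy $\omega_k\ge16|k|^2/L^2$, and $\omega_k\sim4\pi^2|k|^2/L^2$ when $|k|=o(L)$. For the two profiles \eqref{band}, $\epsilon_k$ equals $\sqrt N(e^{W^2\omega_k}-1)$ and $\sqrt NW^2\omega_k$, with $N=2L^d$. Let $W/W_c\to\rho$.

If $d=1$, then $\epsilon_k\to4\pi^2\kappa k^2$ and $\epsilon_k\ge c_1k^2$. Thus $g_N\to\sum_{k\ne0}(1+4\pi^2\kappa k^2)^{-1}$.

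If $d\ge2$, then $\min_{k\ne0}\epsilon_k\ge c_1W^2L^{d/2-2}\to\infty$. Thus $g_N\sim\mathcal K/\sqrt N$, where $\mathcal K=\sum_{k\neq0}(e^{W^2\omega_k}-1)^{-1}$. For $d\ge3$ this is a Riemann sum, and
\[
\mathcal K\sim\Big(\frac LW\Big)^d\int_{\R^d}\frac{d\xi}{e^{4\pi^2|\xi|^2}-1}=\frac{\zeta(d/2)}{(4\pi)^{d/2}}\Big(\frac LW\Big)^d .
\]
For $d=2$, the terms with $|k|>\varepsilon L/W$ contribute $O_\varepsilon(L^2/W^2)$. The others equal $L^2/(4\pi^2W^2|k|^2)$ up to a factor $1+O(\varepsilon^2)$. Hence
\[
\mathcal K\sim\frac{L^2}{2\pi W^2}\log\frac LW\sim\frac L{4\pi\rho^2}.
\]
In both cases $g_N$ tends to the number $g$ of Theorem \ref{T2}(ii).

\subsection{Grassmann integrals and the duality}\label{aD}

We use $\int e^{\bar\psi^TB\psi}=\det B$ and $\int e^{\frac12\theta^TB\theta}=\Pf B$. If $X$ is linear in centred Gaussian variables, with even Grassmann coefficients, then $\E e^X=e^{\E X^2/2}$. So in an exponent $X$ may be replaced by any other such form $X'$ with $\E X'^2=\E X^2$.

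\medskip\noindent\textbf{Gaussian case, $\beta=2$.} Let $\psi_j,\bar\psi_j$ be columns of $n$ generators. The product in \eqref{KG} equals $\int\exp(\sum_j\bar\psi_j^T(\bs-a_j)\psi_j+X)$. Here, and for the replacement, we take
\[
X=-\sum_{j,k}H_{jk}\bar\psi_j^T\psi_k,\qquad X'=i\sum_j\bar\psi_j^TQ_{x(j)}\psi_j .
\]
Exchanging two odd factors gives
\begin{equation}\label{swap}
\E X'^2=-\sum_{j,k,a,b}\Sigma_{jk}\bar\psi_{ja}\psi_{jb}\bar\psi_{kb}\psi_{ka}=\sum_{j,k}\Sigma_{jk}(\bar\psi_j^T\psi_k)(\bar\psi_k^T\psi_j)=\E X^2 .
\end{equation}
After the replacement the integral equals $\prod_j\det(\bs-a_j+iQ_{x(j)})$. The two factors at the site $x$ multiply to $(-1)^np(Q_x-i\bs)$.

\medskip\noindent\textbf{Gaussian case, $\beta=1$.} Let $\theta_j$ be columns of $2n$ generators. The exponent is now $\frac12\sum_j\theta_j^TJ(\bs-a_j)\theta_j+X$, and we take
\[
X=-\frac12\sum_{j,k}H_{jk}\theta_j^TJ\theta_k,\qquad X'=\frac i2\sum_j\theta_j^TJQ_{x(j)}\theta_j .
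\]
Write $H=(H'+H'^T)/\sqrt2$ and $Q=(Q'+JQ'^TJ^T)/\sqrt2$. Here $H'$ and $Q'$ are the $\beta=2$ matrices, with $Q'$ of size $2n$. Then $X$ and $X'$ become the $\beta=2$ forms, with $\psi_j=\theta_j$ and $\bar\psi_j^T=\theta_j^TJ/\sqrt2$. Identity \eqref{swap} holds for arbitrary odd elements, so it applies. The integral factorises into the Pfaffians $\Pf J(\bs-a_j+iQ_{x(j)})$. For $v\in E$, the monic polynomial $z\mapsto\Pf J(z+iv)$ has square $\det(z+iv)$, and the eigenvalues of $v$ are doubled. Hence $\Pf J(iv-1)\Pf J(iv+1)=(-1)^np(v)$. This polynomial identity extends to $v=Q_x-i\bs$.

\medskip\noindent\textbf{Laguerre case, $\beta=2$.} Both sides of \eqref{dual} are polynomials in $s$, so we may take $s=i\eta$ with $\eta$ real. With $Y=1+Z$,
\[
(-1)^M\det(s_a^2-Y^*Y)=\det\begin{pmatrix}Y&\eta_a\\-\eta_a&Y^*\end{pmatrix}.
\]
The product of these over $a$ is the integral of the exponential of
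\[
\sum_x\big[\bar\psi_x^T\psi_x+\bar\zeta_x^T\zeta_x+l_x(\diag\eta)\big]+X,\qquad l_x(q)=\bar\psi_x^Tq\zeta_x-\bar\zeta_x^Tq^*\psi_x,
\]
where $X=\sum_{x,x'}(Z_{xx'}\bar\psi_x^T\psi_{x'}+\bar Z_{xx'}\bar\zeta_{x'}^T\zeta_x)$. Let $q_x$ be the block of $Q_x$, and take $X'=\sum_xl_x(q_x)$. The same exchange as in \eqref{swap} gives
\[
\E X'^2=2t\sum_{x,x'}S_{xx'}(\bar\psi_x^T\psi_{x'})(\bar\zeta_{x'}^T\zeta_x)=\E X^2 .
\]
The integral at the site $x$ is $\det(1+qq^*)$ with $q=q_x+\diag\eta$. This is $p(Q_x-i\bs)$.

\medskip\noindent\textbf{Laguerre case, $\beta=1$.} Start from the same integral. Form columns $\bar\theta_x$ and $\theta_x$ of length $2n$ from the pairs $(\bar\psi_{xa},\zeta_{xa})$ and $(\psi_{xa},-\bar\zeta_{xa})$. The exponent becomes
\[
\sum_x\big[\bar\theta_x^T\theta_x+l_x(\diag\eta\otimes J_1)\big]+X,\qquad l_x(q)=\tfrac12\big(\bar\theta_x^Tq\bar\theta_x+\theta_x^Tq^*\theta_x\big),
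\]
with $X=\sum_{x,x'}Z_{xx'}\bar\theta_x^T\theta_{x'}$. For $X'=\sum_xl_x(q_x)$,
\[
\E X'^2=2t\sum_{x,x'}S_{xx'}\sum_{a<b}\bar\theta_{xa}\bar\theta_{xb}\theta_{x'b}\theta_{x'a}=t\sum_{x,x'}S_{xx'}(\bar\theta_x^T\theta_{x'})^2=\E X^2 .
\]
The integral at the site $x$ is a Pfaffian, and is a polynomial in $q=q_x+\diag\eta\otimes J_1$ and $q^*$. Its square is $\det(1+qq^*)$ and it equals $1$ at $q=0$. So it is $\det(1+qq^*)^{1/2}=p(Q_x-i\bs)$. This completes the proof of \eqref{dual}.

\end{document}
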